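# How Many Subgradients Does It Take to Match Online ADMM over a Decentralized Network?

Claude

*Autonomous unpublished manuscript*

**Abstract** A network of $n$ agents sees $T$ rounds of convex Lipschitz costs once, in random order, and must output an approximate minimizer of their average. Xu, Ling and Ribeiro proposed an online decentralized ADMM (oDM) for this task, expecting that solving local subproblems would be more powerful than taking subgradient steps. Regret bounds show no such advantage. We prove that it exists for the task itself, and we determine its size. On any fixed network, oDM reaches error $\epsilon$ in $O(\epsilon^{-2})$ rounds, down to $\epsilon\asymp T^{-1/2}$. Over all randomized algorithms, the number of subgradient evaluations necessary and sufficient for the same error is
$$\Theta\left(\epsilon^{-2}+T^{-2}\epsilon^{-8}\right).$$
Matching $T$ rounds of oDM therefore takes order $T^2$ subgradients, even with unlimited memory and communication, and already in dimension polynomial in $T$. If each agent evaluates one subgradient per round, the minimax error for large $T$ is $\Theta((nT^2\log T)^{-1/6})$, against $O(T^{-1/2})$ for oDM.

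**Keywords** Decentralized optimization · Online ADMM · Oracle complexity · Sampling without replacement

**Mathematics Subject Classification** 90C25 · 90C60 · 68W27

## 1 Introduction

Consider $n$ agents joined by a connected network. At each time $k=1,\dots,T$, agent $i$ has access to a convex cost $f_k^i:\mathbb R^p\to\mathbb R$. It exchanges messages with its neighbors and then loses access to that cost. The agents seek

$$\tilde x^*\in\operatorname*{argmin}_x F(x),\qquad F(x):=\frac1{nT}\sum_{k=1}^T\sum_{i=1}^n f_k^i(x).\tag{1.1}$$

There are two ways to measure their success. The global regret evaluates each running estimate $x_k^j$ on costs that it has not yet seen:

$$\mathcal R_{\mathrm G}:=\max_j\sum_{k=1}^T\sum_{i=1}^n\left(f_k^i(x_k^j)-f_k^i(\tilde x^*)\right).\tag{1.2}$$

The optimization error evaluates each output $\hat x^j$ on all the costs, including those from which it was computed:

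$$\mathcal E:=\max_j F(\hat x^j)-F(\tilde x^*).\tag{1.3}$$

Xu, Ling and Ribeiro [1] pose (1.1) and plot the gap in $F$ in their least squares experiments, while their theorems concern (1.2). They designed oDM in the expectation that an agent solving a local subproblem should do better than one following a subgradient, as in [2,3]. Worst-case regret does not bear this out, since subgradient methods are now known to be optimal for it up to logarithmic factors [4]. We settle the question for (1.3), when the order of arrival is random.

We first recall what is known about (1.3) for $n=1$. If costs can be sampled with replacement, then $O(\epsilon^{-2})$ subgradients give error $\epsilon$, and proximal steps do not improve this for $\epsilon\gtrsim T^{-1/2}$ [5]. One pass without replacement achieves $O(T^{-1/2})$ for generalized linear costs [6] and for smooth costs [7]. For general Lipschitz costs, Koren, Livni, Mansour and Sherman [8] showed that one pass of the subgradient method, with the best constant stepsize, has error $\Theta(T^{-1/4})$. Liu and Zhou [9] extended the upper bound to the last iterate, up to logarithms. These results concern one algorithm. To our knowledge, the only published lower bound for all algorithms is the classical $\Omega(\epsilon^{-2})$ evaluations, which cannot separate subgradients from local solves.

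We prove three results, stated here with the Lipschitz constant and the bound on $\|\tilde x^*\|$ normalized to one.

1. oDM reaches error $\epsilon$ in $O(\epsilon^{-2})$ rounds, plus a lower-order network term (Theorem 4.4).
2. The one-pass subgradient complexity of (1.1) is $\Theta(\epsilon^{-2}+T^{-2}\epsilon^{-8})$ (Theorem 4.5). This is the main result. The extra cost begins at $\epsilon\asymp T^{-1/3}$. A budget of $T$ subgradients buys error $\Theta(T^{-3/8})$, and the final accuracy of oDM costs $\Theta(T^2)$.
3. With one subgradient per agent per time, the minimax error for large $T$ is $\Theta((nT^2\log T)^{-1/6})$ on every connected network (Theorem 4.6).

Our lower bounds are closest to [8] and to Amir, Carmon, Koren and Livni [10]. From [8] we take the idea of recording past samples in the iterate and steering it into directions that those samples penalize. The paper [10] proves an $\Omega(\epsilon^{-4})$ iteration bound for the population risk of full-batch methods. As there and in [5], we use a random embedding to confine an algorithm to the span of its answers. The new difficulty is that an arbitrary algorithm can cancel the record, query where no record exists, or average many branches. Our costs withstand all such linear combinations.

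The analysis of oDM combines known ideas: the proximal point view of ADMM [11], its stochastic ergodic analysis [12], and stability arguments [7,13] that fail for nonsmooth subgradient steps [14]. The optimal subgradient algorithm recovers stability by bagging [15]. It uses balanced half-samples [16] on a tree of trajectories. Such trees were used for statistical inference in [17].

## 2 Problem Statement

The network is bidirectional, with $m$ arcs (so $m/2$ edges) and diameter $\sigma$. The neighborhood of agent $i$ is $\mathcal N_i$. For $x=[x^1;\dots;x^n]$, write $f_k(x)=\sum_i f_k^i(x^i)$. Let $E$ be the block oriented incidence matrix, with one block row per edge, and let $L_{\mathrm u}$ be the unoriented Laplacian. Thus

$$\|Ex\|^2=\sum_{\{i,j\}}\|x^i-x^j\|^2,\qquad x^{\mathrm T}L_{\mathrm u}x=\sum_{\{i,j\}}\|x^i+x^j\|^2,$$

where the sums run over edges.

In a *subgradient algorithm*, agent $i$ may call an oracle for $f_k^i$ at time $k$, adaptively and any number of times, and at no other time. A call at $x$ returns the value and a subgradient, selected by a fixed function of the cost and of $x$. Messages are sent to neighbors after the calls. Memory, computation, randomization and message length are unrestricted.

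The algorithm has *budget* $Q$ if it never makes more than $Q$ calls in total. It is *single-call* if each agent makes at most one call per time.

## 3 Algorithm Development

With constant parameters $\rho,\eta>0$ and $x_1^i=\alpha_1^i=0$, the oDM iteration of [1] is

$$x_{k+1}^i=\operatorname*{argmin}_x\Big\{f_k^i(x)+\langle\alpha_k^i,x\rangle+\frac\eta2\|x-x_k^i\|^2+\rho\sum_{j\in\mathcal N_i}\Big\|x-\frac{x_k^i+x_k^j}2\Big\|^2\Big\},\tag{3.1}$$

$$\alpha_{k+1}^i=\alpha_k^i+\rho\sum_{j\in\mathcal N_i}(x_{k+1}^i-x_{k+1}^j).\tag{3.2}$$

Solving the subproblem makes the trajectory stable.

**Proposition 3.1** *Run (3.1)–(3.2) on two streams of convex $L$-Lipschitz costs that differ at no more than $b$ times. Then the stacked iterates satisfy $\|x_k-x_k'\|\le 2b\sqrt n\,L/\eta$ for every $k$.*

*Proof* See Appendix 1.

A subgradient trajectory has no such property. Algorithm 1 instead averages many trajectories, arranged so that their dependence on any one time largely cancels. It runs $r$ copies of a binary tree of height $h$. Vertices are strings of signs, and $v+$, $v-$ are the children of $v$. Only times divisible by $\sigma+1$ are used, so each answer reaches every agent before the next call. We write $\Pi$ for projection onto the ball of radius $D$ about the origin.

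**Algorithm 1** Balanced branching subgradient method

Require: Integers $h\ge1$, $\ell$ a power of two, and $1\le r\le2\ell-1$, with $(\sigma+1)2^{h+1}\ell\le T$.

Require: A matrix $H\in\{\pm1\}^{r\times2\ell}$ with orthogonal rows that each sum to zero, such as $r$ nonconstant rows of a Sylvester–Hadamard matrix.

Step 1. Agent 1 draws independent uniform shifts $U_k\in\mathbb Z_n$ and floods them. Set $x_{a,\emptyset}=0$ for $a=1,\dots,r$.

Step 2. **for** each string $v$ with $|v|<h$, in order of length, **do**

Step 3. Assign the next $2\ell$ multiples of $\sigma+1$ to $v$ as its block. Set $x_{a,v+}=x_{a,v-}=x_{a,v}$ for all $a$.

Step 4. At the $t$-th time $k$ of the block, and for each $a$, let $u$ be the child of $v$ with sign $H_{at}$. Agent $i\equiv a+U_k\pmod n$ obtains $g\in\partial f_k^i(x_{a,u})$ and floods it. All agents set
$$x_{a,u}\leftarrow\Pi\Big(x_{a,u}-\frac{D}{L\sqrt{h\ell}}\,g\Big).$$

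Step 5. **end for**

Step 6. For each copy $a$ and leaf $v$, let $X_{a,v}$ be the mean of the $h\ell$ query points on the path to $v$. Output the mean $\hat x$ of all the $X_{a,v}$.

## 4 Error Bounds

Section 4.1 bounds the error of Algorithm 1 and reduces lower bounds to statements about linear spans. Section 4.2 gives the three theorems. We work under the following assumption.

**Assumption 4.1** Every $f_k^i$ is convex and $L$-Lipschitz. The function $F$ has a minimizer, and its minimizer of least norm satisfies $\|\tilde x^*\|\le D$. The sequence $(f_k^1,\dots,f_k^n)$, $k=1,\dots,T$, is exchangeable.

This covers streams that are i.i.d. in time, and fixed data whose rounds are shuffled. Agents may have different distributions and may be correlated. In the upper bounds we condition on the unordered data, so that $F$ and $\tilde x^*$ are fixed and the order is uniform.

Let $Q^*(\epsilon)$ be the least budget with which, in every dimension, some subgradient algorithm guarantees $\mathbb E\,\mathcal E\le\epsilon LD$ under Assumption 4.1. The letters $c,C$ denote positive absolute constants.

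### 4.1 Supporting Lemmas

**Lemma 4.2** *Algorithm 1 makes $2\ell r(2^h-1)$ calls, and it is single-call when $r\le n$. Under Assumption 4.1,*

$$\mathbb E\,\mathcal E\le LD\left(\frac1{\sqrt{h\ell}}+\frac{2\ell\sqrt h}{T\sqrt r}\right).\tag{4.1}$$

*Proof* See Appendix 2.

For the lower bounds, fix a budget $Q\ge1$ and a set $\mathcal Z$ of $10T^2$ *labels*. At time $k$, all agents will receive the same cost, determined by a label $z_k$. A *template* consists of the following.

- A finite coordinate set $\mathcal I$. We identify coordinates with unit vectors, write $y(e)$ for an entry of $y\in\mathbb R^{\mathcal I}$, and write $y_A$ for a subvector.
- For each label $z$, a set $\mathcal I_z\subseteq\mathcal I$ of penalized coordinates.
- For each label $z$, a finite set $\mathcal P_z$ of affine *pieces* $P(y)=\langle g_P,y\rangle+b_P$. Each slope $g_P$ has norm at most $3$ and at most $s_0$ nonzero entries, and $|b_P|\le1/2$. Put $\psi_z=\max_{P\in\mathcal P_z}P$.
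- A rule declaring which pieces of $\mathcal P_{z_k}$ are *legal* answers to a call at time $k$, given the labels and the history of that call.

Order the calls by time and then by agent. The *history* of a call is the list of pieces returned to all earlier calls. When only single-call algorithms are considered, it is the list returned at earlier times. The *final history* lists all returned pieces. A history is legal if each of its pieces was legal when returned, and its *span* is the span of their slopes.

**Lemma 4.3** *Let $\kappa>0$ and $0<\Delta\le1/2$. Suppose that the following hold for all distinct labels $z_1,\dots,z_T$, all legal histories, and all $y$ in their span with $\|y\|\le22$.*

*(H1) For a call at time $k$, the vector $y$ vanishes on $\mathcal I_{z_k}$.*

*(H2) For a call at time $k$, every illegal $P\in\mathcal P_{z_k}$ has $P(y)\le\psi_{z_k}(y)-\kappa$.*

*(H3) For a final history, $\frac1T\sum_k\big(\psi_{z_k}(y)+\|y_{\mathcal I_{z_k}}\|\big)\ge-\Delta$.*

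*Suppose also that*

*(H4) some unit vector $y^\circ$ vanishes on every $\mathcal I_z$ and has $\psi_z(y^\circ)\le-2\Delta$ for every $z$.*

*Put $s=Qs_0$, $\delta=\min\{\kappa,\Delta\}/20$ and $N=\sum_z|\mathcal P_z|$, and let $p\ge Cs^2\delta^{-2}\log(2N|\mathcal I|)$. Then every algorithm of the class considered, with budget $Q$, has*

$$\mathbb E\,\mathcal E\ge LD\,\Delta/120\tag{4.2}$$

*on some stream in $\mathbb R^p$ that is i.i.d. in time and satisfies Assumption 4.1. This remains true if each call returns the whole subdifferential.*

*Proof* See Appendix 3.

### 4.2 Bounds of the Optimization Error $\mathcal E$

We begin with oDM.

**Theorem 4.4** *Let Assumption 4.1 hold and let $K\le T$. Run oDM for $K$ rounds with $\eta=\frac LD\sqrt{8K}$ and $\rho=\frac{nL}D\sqrt{\sigma/(2m)}$ (any $\rho$ if $n=1$). Let agent $j$ output $\hat x^j=\frac1K\sum_{k=1}^Kx_{k+1}^j$. Then*

$$\mathbb E\,\mathcal E\le LD\left(\sqrt{\frac8K}+\frac{\sqrt{2m\sigma}}K\right).\tag{4.3}$$

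*Proof* See Appendix 4.

The next theorem gives the cost of the same accuracy in subgradients.

**Theorem 4.5** *On every connected network, for $6\sqrt{(\sigma+1)/T}\le\epsilon\le10^{-6}$,*

$$c\left(\frac1{\epsilon^2}+\frac1{T^2\epsilon^8}\right)\le Q^*(\epsilon)\le C\left(\frac1{\epsilon^2}+\frac1{T^2\epsilon^8}\right).\tag{4.4}$$

*The lower bound holds throughout $T^{-1/2}\le\epsilon\le10^{-6}$, for i.i.d. streams in dimension polynomial in $T$. In that range, even an algorithm that sees entire cost functions must inspect the costs of $c\epsilon^{-2}$ different times.*

*Proof* See Appendix 5.

**Remark** The last assertion shows that the leading term of (4.3) is optimal. For $T\ge m\sigma$, oDM reaches error $5LD/\sqrt T$ with $nT$ local solves, whereas any subgradient algorithm needs $\Omega(T^2)$ calls for an error of that order. In particular, an implementation of (3.1) by an inner subgradient loop needs $\Omega(T/n)$ inner steps per solve on average to retain this accuracy, however it is warm-started.

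The exponent $8$ arises as follows. In the hard instance, a useful direction is revealed only at points that combine $K\asymp\epsilon^{-2}$ past costs. Each answer containing it also contains a unit vector penalized by $K$ past costs, which can no longer be queried. Averaging $Q$ such answers leaves a penalized component of size $\sqrt{K/Q}$. Its contribution to $F$ is $(K/T)\sqrt{K/Q}$, which is at most $\epsilon$ only if $Q\gtrsim T^{-2}\epsilon^{-8}$.

The optimal algorithm in Theorem 4.5 concentrates its calls on a few times. The methods in [2–4] are single-call, and that class also has an exact rate.

**Theorem 4.6** *For all $n,T\ge1$ and all sufficiently large $p$, every single-call algorithm has*

$$\mathbb E\,\mathcal E\ge\frac{c\,LD}{(nT^2\log(2nT))^{1/6}}\tag{4.5}$$

*on some stream that is i.i.d. in time and satisfies Assumption 4.1. If $T\ge8^6n^2(\sigma+1)^6$, a single-call instance of Algorithm 1 attains this bound up to an absolute constant.*

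*Proof* See Appendix 6.

**Remark** The separation does not depend on correlation between agents. A network receiving $nT$ independent costs can be simulated by one agent with horizon $nT$. Both lower bounds therefore hold for independent agents, with $(n,T)$ replaced by $(1,nT)$.

## 5 Conclusion

For minimizing the cumulative cost in one pass, local solves are polynomially more powerful than subgradients, as the authors of [1] expected. Their algorithm has the optimal leading-order round complexity, and (4.4) gives the cost of doing without local solves up to absolute constants.

These are worst-case, high-dimensional statements. They give no separation for generalized linear costs, such as those in the experiments of [1]. We leave open whether (4.5) holds in polynomial dimension. We also leave open the exact rate when each agent is capped at an intermediate number of adaptive calls per time.

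## Appendix 1: Proof of Proposition 3.1

*Proof* Put $M=\eta I+\rho L_{\mathrm u}\succeq\eta I$. By (3.2), $\alpha_k=E^{\mathrm T}\lambda_k$, where $\lambda_1=0$ and $\lambda_{k+1}=\lambda_k+\rho Ex_{k+1}$. The optimality condition for (3.1) becomes

$$g_k+E^{\mathrm T}\lambda_{k+1}+M(x_{k+1}-x_k)=0$$

for some $g_k\in\partial f_k(x_{k+1})$, and $\|g_k\|\le\sqrt nL$.

Let $w_k=(x_k,\lambda_k)$, and use the inner product $\langle(x,\lambda),(x',\lambda')\rangle_*=x^{\mathrm T}Mx'+\lambda^{\mathrm T}\lambda'/\rho$. For every $(x,\lambda)$,

$$\langle w_{k+1}-w_k,(x,\lambda)\rangle_*=-\langle g_k,x\rangle-\langle\lambda_{k+1},Ex\rangle+\langle Ex_{k+1},\lambda\rangle.\tag{6.1}$$

Let $d_k=w_k-w_k'$. Subtract (6.1) for the two runs, taking $(x,\lambda)=d_{k+1}$. The terms containing $E$ cancel, leaving

$$\langle d_{k+1}-d_k,d_{k+1}\rangle_*=-\langle g_k-g_k',x_{k+1}-x_{k+1}'\rangle.$$

If the costs at time $k$ agree, the right side is nonpositive by monotonicity of the subdifferential. Otherwise it is at most $2L\sqrt{n/\eta}\,\|d_{k+1}\|_*$. By Cauchy–Schwarz, $\|d_k\|_*$ increases at most $b$ times, each time by at most $2L\sqrt{n/\eta}$. Finally, $\|x_k-x_k'\|\le\|d_k\|_*/\sqrt\eta$. ∎

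## Appendix 2: Proof of Lemma 4.2

*Proof* The call counts are immediate. Put $\bar f_k=\frac1n\sum_if_k^i$ and $F^+=F(\tilde x^*)+LD/\sqrt{h\ell}$.

Fix a copy and a leaf. Its path is a projected subgradient trajectory $\xi_1,\dots,\xi_{h\ell}$, using deterministic times $k_1<\dots<k_{h\ell}$ and independent uniform agents $i_1,\dots,i_{h\ell}$. The standard regret inequality [18] gives

$$\sum_t\left(f_{k_t}^{i_t}(\xi_t)-f_{k_t}^{i_t}(\tilde x^*)\right)\le LD\sqrt{h\ell}.$$

Suppose the path does not use time $k$. Interchanging the data at times $k$ and $k_t$ leaves $\xi_t$ unchanged, so $\mathbb E\bar f_k(\xi_t)=\mathbb E\bar f_{k_t}(\xi_t)=\mathbb Ef_{k_t}^{i_t}(\xi_t)$. By convexity,

$$\mathbb E\bar f_k(X_{a,v})\le F^+\quad\text{whenever the path of }(a,v)\text{ avoids }k.\tag{7.1}$$

For any vertex $v$, let $A_{a,v}$ be the mean of $X_{a,u}$ over the leaves $u$ below $v$. For $|v|<h$, define $d_{a,v}$ by $A_{a,v\pm}=A_{a,v}\pm d_{a,v}$. Summing the parallelogram identity down the tree gives

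$$\sum_{|v|<h}2^{-|v|}\|d_{a,v}\|^2=2^{-h}\sum_{|u|=h}\|X_{a,u}\|^2-\|A_{a,\emptyset}\|^2\le D^2.\tag{7.2}$$

If $k$ is the $t$-th time of the block of $v$, set

$$\hat x^{(k)}=\hat x-\frac{2^{-|v|}}r\sum_aH_{at}d_{a,v}.$$

In each copy, this replaces $A_{a,v}$ by the mean below the child that does not use $k$. For unused times, set $\hat x^{(k)}=\hat x$. In both cases $\hat x^{(k)}$ is a fixed convex combination of path means that avoid $k$. Hence $\mathbb E\bar f_k(\hat x^{(k)})\le F^+$ by (7.1).

Cauchy–Schwarz and $HH^{\mathrm T}=2\ell I$ yield

$$\sum_{k\in\text{block of }v}\|\hat x-\hat x^{(k)}\|\le\frac{2\ell}{\sqrt r}\,2^{-|v|}\Big(\frac1r\sum_a\|d_{a,v}\|^2\Big)^{1/2}.$$

Since $\sum_{|v|<h}2^{-|v|}=h$, a second use of Cauchy–Schwarz with (7.2) gives $\sum_k\|\hat x-\hat x^{(k)}\|\le2\ell D\sqrt{h/r}$. Now (4.1) follows from

$$F(\hat x)\le\frac1T\sum_k\left(\bar f_k(\hat x^{(k)})+L\|\hat x-\hat x^{(k)}\|\right).\qquad∎$$

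## Appendix 3: Proof of Lemma 4.3

*Proof* We construct an instance with $L=10$, $D=3$ and expected error at least $\Delta/4$ for the output $\hat x$ of agent 1. The rescaling $f\mapsto\frac{LD}{30}f(3\,\cdot/D)$ then gives (4.2).

*The costs.* Let $V\in\mathbb R^{p\times\mathcal I}$ have independent $\mathcal N(0,1/p)$ entries. For each piece $P$, let $\zeta_P$ be independent and uniform on $[0,\delta]$. Let $\|y\|_{(s)}$ be the largest Euclidean norm of a subvector of $y$ with at most $s$ entries. Define the convex functions

$$\phi_z(y)=\max_{P\in\mathcal P_z}\big(P(y)+\zeta_P\big)+\big(\|y_{\mathcal I_z}\|_{(s)}-2\delta\big)_+,$$

$$f_z(x)=\max\big\{\phi_z(V^{\mathrm T}x),\ 10\|x\|-21\big\}.$$

Call the second term of $\phi_z$ the penalty, and $10\|x\|-21$ the barrier. The function $\phi_z$ is $4$-Lipschitz for $\|\cdot\|_{(s)}$, and $|\phi_z(0)|\le1$.

Draw the labels $z_k$ independently and uniformly, and set $f_k^i=f_{z_k}$. The oracle returns the barrier gradient if the barrier attains the maximum. Otherwise it uses the first maximal piece and a fixed subgradient of the penalty.

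*A Gaussian estimate.* Let $W\subseteq\mathbb R^{\mathcal I}$ be a fixed subspace of dimension at most $s$, with orthogonal projector $\Pi_W$. A $p\times s$ standard Gaussian matrix has norm above $\sqrt p+\sqrt s+t$ with probability at most $e^{-t^2/2}$ [19]. Since $p\ge4s$, we have $\|V\Pi_W\|\le2$ except with probability $e^{-p/8}$.

Suppose $x$ depends on $V$ only through $V\Pi_W$, and put $y=\Pi_WV^{\mathrm T}x$. Conditionally on $x$ and $V\Pi_W$, each entry of $V^{\mathrm T}x-y$ is a centered Gaussian of variance at most $\|x\|^2/p$. Thus, except with probability $e^{-p/8}+2|\mathcal I|e^{-p\delta^2/(242s)}$,

$$\|x\|\le11\quad\Longrightarrow\quad y\in W,\quad\|y\|\le22,\quad\|V^{\mathrm T}x-y\|_{(s)}\le\delta.\tag{8.1}$$

*Validity of the instance.* Put $x^\circ=Vy^\circ/\|Vy^\circ\|^2$. Consider the event that

$$\|V^{\mathrm T}x\|_{(s)}\le2\|x\|\ \text{ for all }x,\qquad\|x^\circ\|\le2,\qquad\|V^{\mathrm T}x^\circ-y^\circ\|_{(s)}\le\delta.\tag{8.2}$$

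It has probability at least $0.95$. The first condition follows by a union bound over at most $|\mathcal I|^s$ coordinate subspaces. The second is a chi-square tail bound. The third is (8.1) with $W=\operatorname{span}(y^\circ)$.

Under (8.2), each $f_z$ is $10$-Lipschitz, and the barrier strictly dominates when $\|x\|>11$. By (H4),

$$f_z(x^\circ)\le-2\Delta+4\delta<0\quad\text{for all }z.\tag{8.3}$$

Hence $F$ has a minimizer, and all its minimizers have norm at most $2.1$.

*Virtual runs.* We let each call depend on all preceding answers. In the single-call case, we assume exactly $n$ calls per time and let each depend on all answers from earlier times. Extend the algorithm arbitrarily to answer sequences that no instance produces.

Fix a sequence of $Q$ symbols, each a piece or "barrier". In the associated *virtual run*, the $t$-th call, at a point $x$, is answered according to the $t$-th symbol. The answer is either $(P(V^{\mathrm T}x)+\zeta_P,\,Vg_P)$, or the value and gradient of the barrier.

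Every query point of this run, and its output, depends on $V$ only through $V\Pi_W$, where $W$ is the span of its history. There are $(N+1)^Q$ symbol sequences. By the choice of $p$, with probability at least $0.95$, (8.1) holds at every query and output of every virtual run. The labels are also distinct with probability at least $0.95$.

*The actual run.* Assume these two events and (8.2). We show by induction that every answer comes from the barrier or from a legal piece.

If this holds so far, the next query $x$ is a query of a virtual run. If $\|x\|>11$, the barrier answers. Otherwise take $y$ from (8.1). By (H1), the penalty vanishes near $x$. Passing from $y$ to $V^{\mathrm T}x$ changes each piece by at most $3\delta$, and $\kappa>7\delta$. By (H2), no illegal piece is maximal. This completes the induction.

The output is therefore that of a virtual run with a legal final history. If $\|\hat x\|>11$, then $F(\hat x)>0$. Otherwise the vector $y$ from (8.1) has at most $s$ nonzero entries, and (H3) gives $F(\hat x)\ge-\Delta-6\delta$. By (8.3), the error is at least $\Delta-10\delta\ge\Delta/2$.

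This occurs with probability at least $0.85$. We can therefore fix $V$ and $\zeta$, with $V$ satisfying (8.2), so that it occurs with probability at least $1/2$ over the labels and the algorithm's randomness.

*Whole subdifferentials.* A virtual query is independent of $\zeta_P$ for every piece $P$ outside its history. Almost surely, no such piece ties with another piece or with the barrier. On the events above, the active terms at an actual query are thus either one new piece, which the oracle returns, or terms that the algorithm already knows and can evaluate. So the algorithm can reconstruct the whole subdifferential from the answers it receives, and the stronger oracle does not help. ∎

## Appendix 4: Proof of Theorem 4.4

*Proof* Let $x^*$ stack $n$ copies of $\tilde x^*$, so that $Ex^*=0$. For arbitrary $\lambda$, put $w^*=(x^*,\lambda)$ and test (6.1) against $w_{k+1}-w^*$. Convexity gives

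$$f_k(x_{k+1})-f_k(x^*)+\langle\lambda,Ex_{k+1}\rangle\le\tfrac12\|w_k-w^*\|_*^2-\tfrac12\|w_{k+1}-w^*\|_*^2.$$

Let $\hat x$ stack the outputs. Average over $k\le K$, and maximize over $\|\lambda\|\le nL\sqrt\sigma$. Since $(x^*)^{\mathrm T}Mx^*\le(\eta n+2\rho m)D^2$,

$$\frac1K\sum_{k=1}^K\big(f_k(x_{k+1})-f_k(x^*)\big)+nL\sqrt\sigma\,\|E\hat x\|\le\frac{(\eta n+2\rho m)D^2}{2K}+\frac{n^2L^2\sigma}{2\rho K}.\tag{9.1}$$

Fix $t\le T$ and $k\le K$. Let $x'$ be the run with the data at times $t$ and $k$ interchanged. The function $f_k$ is $\sqrt nL$-Lipschitz, so exchangeability and Proposition 3.1 give

$$\mathbb Ef_t(x_{k+1})=\mathbb Ef_k(x_{k+1}')\le\mathbb Ef_k(x_{k+1})+4nL^2/\eta.\tag{9.2}$$

Cauchy–Schwarz along a shortest path, as in [1, Lemma 4.3], gives $\|\hat x^i-\hat x^j\|\le\sqrt\sigma\|E\hat x\|$. Hence

$$n\max_jF(\hat x^j)\le\frac1{TK}\sum_{t=1}^T\sum_{k=1}^Kf_t(x_{k+1})+nL\sqrt\sigma\,\|E\hat x\|.$$

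Take expectations and use (9.1), (9.2) and $\mathbb Ef_k(x^*)=nF(\tilde x^*)$:

$$\mathbb E\,\mathcal E\le\frac{\eta D^2}{2K}+\frac{4L^2}\eta+\frac{\rho mD^2}{nK}+\frac{nL^2\sigma}{2\rho K}.$$

Substituting $\eta$ and $\rho$ gives (4.3). ∎

## Appendix 5: Proof of Theorem 4.5

*Proof* *Upper bound.* In Algorithm 1 take $h=1$, let $\ell$ be the power of two in $[4\epsilon^{-2},8\epsilon^{-2})$, and let $r=\lceil(4\ell/(T\epsilon))^2\rceil$. Since $T\epsilon^2\ge36(\sigma+1)$, we have $4(\sigma+1)\ell\le T$ and $r\le\ell$. Lemma 4.2 gives error at most $\epsilon LD$ with $2\ell r\le16\epsilon^{-2}+2^{14}T^{-2}\epsilon^{-8}$ calls.

*The term $\epsilon^{-2}$.* This is the classical testing argument. Take $p=L=D=1$ and $f_k^i(x)=|x-s_k|$. The $s_k$ are independent signs with mean $\varsigma\mu$, where $\mu=20\epsilon$ and $\varsigma$ is a hidden uniform sign.

Suppose that at most $1/(8\mu^2)$ times are inspected. Each contributes at most $4\mu^2$ to the Kullback–Leibler divergence between the two hypotheses. By Pinsker's inequality, $\varsigma\hat x\le0$ with probability at least $1/4$. By Chebyshev's inequality, the mean $\bar s$ of all $T$ signs has $\varsigma\bar s\ge\mu/2$ with probability at least $7/8$. When both events hold, the error is at least $|\bar s|\ge\mu/2$. The expected error is thus at least $\mu/16>\epsilon$.

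*The term $T^{-2}\epsilon^{-8}$.* Put

$$K=\lfloor(1.5\cdot10^5\epsilon)^{-2}\rfloor,\qquad\mu=\frac1{400\sqrt K}\ge375\epsilon.$$

Then $1\le K\le T$. It suffices to rule out every budget $1\le Q\le K^4/T^2$. We apply Lemma 4.3 with

$$\tau=\mu^2/Q^2,\qquad\kappa=\tau/(2Q),\qquad\Delta=\mu/3.$$

*The template.* There are coordinates $\theta,\theta'$, coordinates $\xi_z,a_z$ for each label $z$, and coordinates $e_\alpha,a_\alpha$ for each *certificate* $\alpha$. Each certificate has a set $S(\alpha)$ of $K$ labels and a vector $w_\alpha$, defined recursively.

- A certificate of rank one is $\alpha=(S,\varsigma,\iota)$, where $|S|=K$, $\varsigma\in\{\pm1\}^S$ and $\iota\in\{0,\dots,Q\}$. Put $S(\alpha)=S$ and $w_\alpha=\tau\sum_{z\in S}\varsigma_za_z$.
- A certificate of rank $j+1\le Q+1$ is $\alpha=(\beta,\varsigma,\iota)$, where the parent $\beta$ has rank $j$, $\varsigma=\pm1$ and $\iota\in\{0,\dots,Q\}$. Put $S(\alpha)=S(\beta)$ and $w_\alpha=\varsigma a_\beta/(2Q)$.

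The set $\mathcal P_z$ contains the plain piece $\langle\xi_z+a_z+\mu\theta,y\rangle$. For each $\alpha$ with $z\notin S(\alpha)$, it also contains

$$\langle\xi_z+a_z+\mu\theta'+e_\alpha+a_\alpha+w_\alpha,\ y\rangle-\mu/8.$$

Let $\mathcal I_z=\{e_\alpha:z\in S(\alpha)\}$.

A certificate is *revealed* if it occurs in the history, and *fresh* otherwise. The index $\iota$ ensures that every certificate has a fresh copy. At time $k$, the legal pieces are the plain piece, those of rank one with $S\subseteq\{z_1,\dots,z_{k-1}\}$, and those whose parent is revealed.

By induction, every certificate revealed by time $k$ has $S(\alpha)\subseteq\{z_1,\dots,z_{k-1}\}$. This proves (H1). Condition (H4) holds with $y^\circ=-(\theta+\theta')/\sqrt2$.

Every $y$ in the span of a legal history has the form

$$y=\sum_zc_z(\xi_z+a_z+\mu\theta)+\sum_\alpha c_\alpha\big(\mu(\theta'-\theta)+e_\alpha+a_\alpha+w_\alpha\big).\tag{10.1}$$

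The sums run over at most $Q$ queried labels and at most $Q$ revealed certificates. Note that $c_z=y(\xi_z)$ and $c_\alpha=y(e_\alpha)$. Put $A=\sum_zc_z$ and $B=\sum_\alpha c_\alpha$.

A fresh certificate $\alpha$ has no revealed child, so $y(e_\alpha)=y(a_\alpha)=0$. Its piece in $\mathcal P_z$ therefore has value

$$v_z+\langle w_\alpha,y\rangle,\qquad v_z:=y(\xi_z)+y(a_z)+\mu^2B-\mu/8.\tag{10.2}$$

*Verification of (H2).* Write $v=v_{z_k}$. An illegal certificate is fresh. If its rank exceeds one, its parent is fresh too, and its value is $v$. If it has rank one, its value is at most $v+22\tau\sqrt K$. In either case the value is at most $v+0.055\mu/Q^2$. Call a label *large* if $|c_z|\ge1/Q$. There are three cases.

(i) *Some $|c_\beta|\ge1/Q$.* Choose $\beta$ with $|c_\beta|$ maximal. Its children contribute at most $|c_\beta|/2$ to $y(a_\beta)$ in absolute value, so $|y(a_\beta)|\ge1/(2Q)$. A fresh child of $\beta$ with the appropriate sign gives a piece of $\mathcal P_{z_k}$ with value at least $v+1/(4Q^2)$. This exceeds every illegal value by at least $\kappa$.

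(ii) *All $|c_\beta|<1/Q$, and at least $K$ of $z_1,\dots,z_{k-1}$ are large.* By (10.1), each large label has $|y(a_z)|\ge1/Q-\tau\ge1/(2Q)$. A fresh certificate of rank one on $K$ large earlier labels, with the appropriate signs, has value at least $v+\kappa$. This handles illegal certificates of higher rank.

An illegal certificate of rank one contains a label $z'\notin\{z_1,\dots,z_k\}$, and $y(a_{z'})=0$. It must also omit some large earlier label. Replace $z'$ by that label, choose its sign appropriately, and take a fresh copy. The value increases by at least $\tau/(2Q)=\kappa$.

(iii) *Otherwise.* At most $K$ labels are large, counting $z_k$. Thus $|A|\le22\sqrt K+1$ and $|B|\le1$. The plain piece has value

$$v+\mu/8+\mu^2(A-2B)\ge v+\mu/8-25\mu^2\sqrt K=v+\mu/16.$$

This exceeds every illegal value by at least $0.0075\mu\ge\kappa$.

*Verification of (H3).* A fresh certificate of rank one with suitable signs shows, by (10.2), that $\psi_z(y)\ge v_z$. The labels are distinct and $\mu\ge375/\sqrt T$, so

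$$\frac1T\sum_k\big(y(\xi_{z_k})+y(a_{z_k})\big)\ge-22\sqrt{2/T}\ge-\mu/5.$$

Let $R^2=\sum_\alpha c_\alpha^2$. Each revealed $e_\alpha$ lies in exactly $K$ of the sets $\mathcal I_{z_k}$. Therefore $\sum_k\|y_{\mathcal I_{z_k}}\|^2=KR^2$, while each of these norms is at most $R$. Consequently

$$\frac1T\sum_k\|y_{\mathcal I_{z_k}}\|\ge\frac{KR}T\ge\frac{K|B|}{T\sqrt Q}\ge\frac{|B|}K\ge\mu^2|B|.$$

This absorbs the term $\mu^2B$ in $v_z$. The expression in (H3) is at least $-\mu/5-\mu/8\ge-\Delta$.

Lemma 4.3 now gives $\mathbb E\,\mathcal E\ge LD\mu/360>\epsilon LD$. Finally, $Q\le T^2$, $s_0=K+5$, $\delta^{-1}=O(KQ^3)$ and $\log(N|\mathcal I|)=O((K+Q)\log T)$. The required dimension is thus polynomial in $T$. ∎

## Appendix 6: Proof of Theorem 4.6

*Proof* *Upper bound.* Take $r=n$ and $h=\lceil\frac18\log_2T\rceil$. Let $\ell$ be the power of two in $[\ell_0,2\ell_0)$, where $\ell_0=(T\sqrt n/h)^{2/3}$. Since $nh\le T$, we have $n\le\ell_0$. Also

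$$(\sigma+1)2^{h+1}\ell\le8(\sigma+1)n^{1/3}T^{19/24}\le T.$$

Lemma 4.2 gives $\mathbb E\,\mathcal E\le5LD(nT^2h)^{-1/6}$, and $h\ge c\log(2nT)$ in this range.

*The template for the lower bound.* Now put

$$Q=nT,\quad h=\lceil\log_2(Q+1)\rceil,\quad\ell=\lceil(T\sqrt n/h)^{2/3}\rceil,\quad\mu=\frac1{400\sqrt{h\ell}},\quad\Delta=\frac\mu4.$$

Since $h\le2\sqrt{nT}$, we have $\ell\le3(T\sqrt n/h)^{2/3}$. Hence $\mu\ge c(nT^2h)^{-1/6}$, and it suffices to verify the hypotheses of Lemma 4.3.

Consider words of length at most $T+1$ over the alphabet $\mathcal Z\times\{\pm1\}$. For an integer $j$, let $\omega[j]$ be the prefix of $\omega$ of length $\min\{|\omega|,\max\{j\ell,0\}\}$. Put $J(s)=\lceil s/\ell\rceil$. For $|\omega|=s\le T$, define the unit vector

$$u_\omega=\frac1{\sqrt{2h+1}}\sum_{j=J(s)-2h}^{J(s)}e(s,j,\omega[j]).$$

The coordinates are these $e(s,j,\pi)$, one coordinate $a_\omega$ for each word, and $\theta$.

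The pieces of $\mathcal P_z$ correspond to the words $\nu=\omega\,(z,\varsigma)$, and we call $\omega$ the parent of $\nu$. The slope is

$$g_\nu=\mu\theta+u_\omega+\varsigma a_\omega+a_\nu.$$

The offset is $\mu/2$ if $\omega$ is empty, and zero otherwise. Let $\mathcal I_z$ consist of all $e(s,j,\pi)$ such that $z$ occurs in $\pi$.

Let $\mathcal T$ contain the empty word and the words in the history. A piece is legal if its parent is in $\mathcal T$. For a legal history, $\mathcal T$ is closed under prefixes, the labels in each word come from strictly increasing times, and at most $n$ words end with any given label. Condition (H1) follows, and (H4) holds with $y^\circ=-\theta$. Write $y=\sum_\nu c_\nu g_\nu$, summing over the nonempty words of $\mathcal T$.

*Verification of (H2).* Omit the common term $\mu y(\theta)$. An illegal piece with parent $\omega$ has value $\langle u_\omega,y\rangle$. The better of the two pieces with parent $\omega\in\mathcal T$ has value at least $\langle u_\omega,y\rangle+|y(a_\omega)|$. We claim that, for $y\ne0$,

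$$G(y):=\max_{\omega\in\mathcal T}\big(\langle u_\omega,y\rangle+|y(a_\omega)|\big)-\max_{\omega\notin\mathcal T}\langle u_\omega,y\rangle>0.$$

Let $\nu$ be a longest word with $c_\nu\ne0$. Then $y(a_\nu)=c_\nu$ and $\langle u_\nu,y\rangle=0$, so the first maximum is positive.

Now let $\omega\notin\mathcal T$ have length $s$ and $\langle u_\omega,y\rangle>0$. Let $j$ be the last index with $y(e(s,j,\omega[j]))>0$. The entry $y(e(s,J(s),\omega))$ can be nonzero only if $\omega\in\mathcal T$, so $j<J(s)$.

For $i<J(s)$, each entry $y(e(s,i,\pi))$ is the sum of the entries $y(e(s,i+1,\pi'))$ over the extensions $\pi'$ of $\pi$. Indeed, this holds for every slope. A positive entry therefore has a positive extension. Extending $\omega[j]$ repeatedly, we obtain a word $\omega'$ of length $s$ whose entries at all indices after $j$ are positive. Then $\omega'\in\mathcal T$ and $\langle u_{\omega'},y\rangle>\langle u_\omega,y\rangle$. This proves the claim.

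The function $G$ is continuous and positively homogeneous, and there are finitely many histories. Thus $G(y)\ge\kappa_0\|y\|$ for some $\kappa_0>0$. If $\|y\|\le\mu/8$, the offset makes a piece with empty parent exceed all illegal pieces by at least $\mu/4$. Hence (H2) holds with $\kappa=\min\{\mu/4,\kappa_0\mu/8\}$.

*Verification of (H3).* The final $\mathcal T$ contains no word of length $T+1$. A piece with a parent of length $T$ and the appropriate sign therefore shows that

$$\psi_z(y)\ge\mu y(\theta)=\mu^2B,\qquad B:=\sum_\nu c_\nu.\tag{11.1}$$

We bound $B$ by a heavy–light decomposition [20]. For $\pi\in\mathcal T$, let $\operatorname{size}(\pi)$ count the words of $\mathcal T$ with prefix $\pi$. If $j\ge1$ and $|\pi|=j\ell$, call the pair $(j,\pi)$ *heavy* when $\operatorname{size}(\pi)>\frac12\operatorname{size}(\pi[j-1])$. The pairs $(j,\emptyset)$ with $-2h\le j\le0$ are also declared heavy.

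Let $\omega\in\mathcal T$ have length $s$. Along $\omega$, the size at least halves at each pair that is not heavy, and $|\mathcal T|\le Q+1\le2^h$. So at least $h$ of the $2h$ pairs $(j,\omega[j])$ with $J(s)-2h\le j<J(s)$ are heavy. Mark the coordinates $e(s,j,\omega[j])$ belonging to the first $h$ of them. Whether $e(s,j,\pi)$ is marked depends only on $(s,j,\pi)$. Thus each $u_\omega$ with $\omega\in\mathcal T$ has exactly $h$ marked coordinates, and the marked entries of $y$ sum to $hB/\sqrt{2h+1}$.

Let $y_{j,\pi}$ be the subvector on the coordinates $e(s,j,\pi)$ with $j<J(s)\le j+2h$. It has at most $2h\ell$ entries. Cauchy–Schwarz gives

$$|B|\le\sqrt{6\ell}\sum_{(j,\pi)\text{ heavy}}\|y_{j,\pi}\|.\tag{11.2}$$

The pairs with $j\le0$ contribute at most $22\sqrt{3h}$ to this sum.

To a heavy pair with $j\ge1$, attach the $\ell$ prefixes of $\pi$ of lengths $(j-1)\ell+1,\dots,j\ell$. They end in $\ell$ distinct labels. Two distinct pairs sharing an attached word have the same $j$ and the same $\pi[j-1]$, so they cannot both be heavy. Each label $z$ is therefore associated with at most $n$ heavy pairs. Their subvectors occupy disjoint subsets of $\mathcal I_z$. With $\Sigma=\sum_k\|y_{\mathcal I_{z_k}}\|$, it follows that

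$$\ell\sum_{(j,\pi)\text{ heavy},\ j\ge1}\|y_{j,\pi}\|\le\sqrt n\,\Sigma.$$

Substituting in (11.2) gives $|B|\le100\sqrt{h\ell}+\sqrt{6n/\ell}\,\Sigma$. Our parameters satisfy $100\mu^2\sqrt{h\ell}=\mu/4$ and $\mu^2\sqrt{6n/\ell}\le1/T$. By (11.1),

$$\frac1T\sum_k\big(\psi_{z_k}(y)+\|y_{\mathcal I_{z_k}}\|\big)\ge\mu^2B+\frac\Sigma T\ge-\frac\mu4.$$

This is (H3), and Lemma 4.3 yields (4.5). ∎
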